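# How Local Can Local LMO Be? Tight Deterministic Complexity under a Radius Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

The local linear minimization oracle (Local LMO) minimizes a linear function over the part of a convex feasible set that lies in a Euclidean ball. Richtárik and Mahran (2026a) showed that its steps, up to the Polyak radius, are projections. Unlike a projection oracle, however, it sees only a piece of the set. We determine what this costs.

Suppose that radii are capped at $r$, and that the oracle answers only at centers within distance $\varrho\in[0,r]$ of the feasible set. Suppose also that the feasible starting point lies within a known distance $R\ge r$ of a solution and has gap at most $\Delta\ge8\varepsilon$. For convex objectives with $\vartheta$-Hölder gradient and constant $L_\vartheta$, deterministic methods need
$$
\Theta\left(\Big(\frac{L_\vartheta R^{1+\vartheta}}{\varepsilon}\Big)^{\frac{2}{1+3\vartheta}}+\min\left\{\frac{R^2}{r^2},\ \frac Rr\sqrt{\ln\frac\Delta\varepsilon},\ \Big(\frac R\varrho\ln\frac\Delta\varepsilon\Big)^{2/3}\right\}\right)
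$$
exact first-order and local calls to reach accuracy $\varepsilon$, in the worst case over dimensions. The price of locality is therefore additive. Our method does not know $\vartheta$, $L_\vartheta$, $\Delta$ or the optimal value.

The same argument determines the deterministic, dimension-free complexity of convex minimization with a ball optimization oracle. It is $\Theta(\min\{R^2/r^2,\ ((R/r)\ln(\Delta/\varepsilon))^{2/3}\})$.

## 1 Introduction

Consider the problem
$$
\min_{x\in\mathcal X}f(x).\tag{1}
$$
Local LMO (Ferris and Zavriev, 1996; Richtárik et al., 2026) approaches (1) through the iteration
$$
x_{k+1}\in\operatorname*{argmin}_{v\in\mathcal X\cap\mathcal B(x_k,t_k)}\langle\nabla f(x_k),v\rangle,\tag{2}
$$
where $\mathcal B(x,t)$ is the closed Euclidean ball with center $x$ and radius $t$.

Richtárik and Mahran (2026a) proved that, for $t_k$ up to the Polyak radius, (2) projects $x_k$ onto the intersection of $\mathcal X$ with a half-space. They deduced that running (2) at the Polyak radius gives the rate $K^{-(1+\vartheta)/2}$ if the gradient vanishes at the solution, and $K^{-1/(2-\vartheta)}$ in general.

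What still distinguishes (2) from a projection onto $\mathcal X$ is that it is local. Over a polyhedron, for example, it involves only the constraints whose boundaries meet the ball. This advantage depends on the ball being small, which raises our question:

> How small can the ball be before the local oracle becomes weaker than a projection oracle, and what is the best possible complexity below that size?

We use the following assumption throughout.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $x_0\in\mathcal X$. The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable. Problem (1) has a solution $x_\star$ with $\|x_0-x_\star\|\le R$. For some $\vartheta\in[0,1]$ and $L_\vartheta\ge0$,
$$
f(v)-f(y)-\langle\nabla f(y),v-y\rangle\le\frac{L_\vartheta}{1+\vartheta}\|v-y\|^{1+\vartheta}\qquad\forall v,y\in\mathbb R^d.\tag{3}
$$

We write $f_\star=f(x_\star)$ and $a(x)=f(x)-f_\star$.

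### 1.1 A family of local oracles

Fix a *radius cap* $r>0$ and a *tolerance* $\varrho\in[0,r]$. A *local call* $\mathrm{LMO}(y,t,g)$ takes a center $y\in\mathbb R^d$, a radius $t\in(0,r]$ and a vector $g$.

- If $\operatorname{dist}(y,\mathcal X)\le\min\{t,\varrho\}$, it returns an arbitrary minimizer of $\langle g,\cdot\rangle$ over $\mathcal X\cap\mathcal B(y,t)$.
- Otherwise it reports failure and nothing else.

At $\varrho=0$ the oracle answers only at feasible centers, as in (2). At $\varrho=r$ it answers whenever the ball meets $\mathcal X$.

A *first-order call* returns $f(y)$ and $\nabla f(y)$. A method has no other access to $f$ or $\mathcal X$, and it must output a feasible point. We count calls of both kinds, in exact arithmetic.

### 1.2 Contributions

- **Universal acceleration under a radius cap (Theorem 1).** Given $R$, we use $\mathcal O(K)$ calls to reach the optimal rate $K^{-(1+3\vartheta)/2}$, plus the initial gap multiplied by $e^{-3\Lambda(K)}$. Here
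$$
\Lambda(K)=\max\left\{\frac{K^2r^2}{R^2},\ \frac{K^{3/2}\varrho}{R}\right\},\tag{4}
$$
and we require $\Lambda(K)\ge1$. The extra term disappears once $K\ge R^2/r^2$.

- **A matching lower bound (Theorem 2).** In high dimension, no deterministic method improves the resulting number of calls by more than an absolute constant. The cost of locality is already attained by linear programs with a known objective.

- **The complexity of ball optimization (Theorem 3).** For the oracle that minimizes the objective itself over a ball, we close the logarithmic gap left by Carmon et al. (2020), for deterministic methods in high dimension. For $K\le R^2/(4r^2)$, the best error after $\Theta(K)$ calls decays like $\exp(-\Theta(K^{3/2}r/R))$.

## 2 Related Literature

**Local LMO.** The subproblem (2) goes back to Ferris and Zavriev (1996). Garber and Hazan (2016) implement a relaxed version over polytopes. Richtárik et al. (2026) develop its convergence theory, including the rate $L_1R^2/(2K)$ for the constant radius $R/\sqrt K$. Closest to our work are the projection identity and the sharpened Fejér inequality of Richtárik and Mahran (2026a). Lemma 4 adapts both to infeasible centers. The guarantees in these papers are unaccelerated, and we know of no earlier lower bound for this oracle under a radius cap.

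**Other oracles for the feasible set.** The complexity of global linear minimization is studied by Lan (2013), by Zhao (2026) on the Hölder scale, and by Halbey et al. (2026) in fixed dimension. Garber (2026) proves lower bounds for weak proximal oracles. None of these oracles confines its answer to a small ball.

**Ball optimization.** Carmon et al. (2020) apply the acceleration of Monteiro and Svaiter (2013) to an oracle that minimizes a convex function over a ball. Their method takes $\mathcal O((R/r)^{2/3}\ln(\Delta/\varepsilon))$ iterations, each with a bisection, and their lower bound is $\Omega((R/r)^{2/3})$. Carmon et al. (2022) remove the bisection. The exponent $2/3$ on $R/r$ is due to this line of work. We obtain it for an oracle that is linear and may fail, and we find the correct power of the logarithm. Gruntkowska et al. (2025) show that the plain ball-proximal method terminates in $\lceil R^2/r^2\rceil$ steps.

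**Universal methods.** The rate $K^{-(1+3\vartheta)/2}$ is optimal (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). Nesterov (2015) and Lan (2015) attain it without knowing the Hölder data, using global projection-type subproblems. We borrow the two-sequence structure of accelerated methods and the distinction between serious and null steps from bundle methods. Bonettini et al. (2016) keep the extrapolated point in the domain by projecting it, and Lemma 8 is a local substitute for that device. For unconstrained problems, Richtárik and Mahran (2026b) obtain acceleration from gradient directions with the help of line searches.

## 3 Theory

Write
$$
E(K)=L_\vartheta R^{1+\vartheta}K^{-(1+3\vartheta)/2}.
$$
We state three results and sketch their proofs. Complete proofs are in the appendix.

### 3.1 A universal accelerated rate

The method maintains a feasible point $x$ and a second point $z$, which need not be feasible. Given $\eta>0$ and $\tau\in(0,\frac12]$, a *momentum step* computes
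$$
y=x+\tau(z-x),\qquad p=\mathrm{LMO}(y,\tau\eta,\nabla f(y)),\qquad u=\frac{y-p}{\tau\eta},\qquad\beta=\langle u,z-x\rangle,\tag{5}
$$
and sets
$$
(x_+,z_+)=\begin{cases}\big(x,\ z-\frac\eta2u\big),&\beta>\eta/2\quad\text{(null step)},\\[4pt]\big(p,\ z-\tau(z-x)-\frac{\eta^2}{2(\eta-\beta)}u\big),&\beta\le\eta/2\quad\text{(serious step)}.\end{cases}\tag{6}
$$

**Theorem 1 (Universal rate under a radius cap).** *Let Assumption 1 hold, and let $K$ be a positive integer with $\Lambda(K)\ge1$. There is a deterministic method, with inputs $x_0,R,r,\varrho,K$ only, that makes at most $CK$ calls and returns $\hat x\in\mathcal X$ with*
$$
f(\hat x)-f_\star\ \le\ 31\,E(K)+e^{-3\Lambda(K)}\big(f(x_0)-f_\star\big).\tag{7}
$$
*Here $C$ is an absolute constant. If $K\ge R^2/r^2$, the second term may be omitted. If $\varrho=0$, all calls are made at feasible points.*

*Proof sketch.* The analysis uses the potential
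$$
\Psi(x,z)=\|x-x_\star\|^2+\|z-x_\star\|^2.
$$
Until an answer $p$ is nearly optimal, every null step lowers $\Psi$ by at least $\eta^2/4$. For every serious step there is a number $q\ge0$ such that $\Psi$ rises by at most $(1-q)\eta^2$, while the gap contracts by the factor $q/(q+\tau)$ up to the Hölder error. Since $\Psi\ge0$, the average of $q$ is bounded. With $\eta=R/\sqrt K$, a total of $\mathcal O(K)$ steps thus contracts the gap by $e^{-\Omega(K\tau)}$.

The difficulty is that the call at $y$ may fail. We handle this in one of two ways.

1. If $\sqrt\tau\,\eta\lesssim r$, we make two calls at $x$ with nearly equal radii. They reveal an approximate normal to $\mathcal X$. This lets us either lower $\Psi$ or correct $z$ so that $y$ becomes feasible.
2. If $\tau\eta\lesssim\varrho$, we let the call fail and search the segment $[x,y]$ for a point from which $\mathcal X$ is visible. A long search produces a deep cut, and the resulting decrease in $\Psi$ pays for the search.

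The largest permitted $K\tau$ is of order $\min\{K,\Lambda(K)\}$. A geometric sequence of restarts then reduces the accumulated Hölder error to $\mathcal O(E(K))$. ∎

### 3.2 The exact price of locality

Consider all instances that satisfy Assumption 1 and $a(x_0)\le\Delta$. Let $N(\varepsilon)$ be the least $N$ such that, in every dimension, some deterministic method solves all of them to accuracy $\varepsilon$ with at most $N$ calls. The method may know $\vartheta,L_\vartheta,R,\Delta$ and $\varepsilon$.

**Theorem 2 (Tight complexity).** *Let $0\le\varrho\le r\le R$ with $r>0$, and let $\Delta\ge8\varepsilon>0$. Put $\ell=\ln(\Delta/\varepsilon)$ and*
$$
K_\star=\Big(\frac{L_\vartheta R^{1+\vartheta}}\varepsilon\Big)^{\frac2{1+3\vartheta}},\qquad T=\min\left\{\frac{R^2}{r^2},\ \frac{R\sqrt\ell}r,\ \Big(\frac{R\ell}\varrho\Big)^{2/3}\right\},
$$
*where the last entry is $+\infty$ if $\varrho=0$. Then*
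$$
N(\varepsilon)=\Theta(K_\star+T),
$$
*with absolute constants. The lower bound holds in dimension $\mathcal O(K_\star+T)$.*

*Proof sketch.* The upper bound follows from Theorem 1. The lower bound $K_\star$ is classical. For the lower bound $T$, we construct in Section 4 a linear program on which each local call reveals at most one new coordinate. ∎

The quantity $K_\star$ is also the complexity with a projection oracle. For $K_\star\ge1$, Theorem 2 therefore answers our question. With feasible centers, the local oracle matches projection up to a constant factor exactly when
$$
r\ \gtrsim\ R\min\big\{K_\star^{-1/2},\ \sqrt\ell\,K_\star^{-1}\big\}.
$$
With $\varrho=r$, the threshold becomes $R\min\{K_\star^{-1/2},\ \ell K_\star^{-3/2}\}$.

The theorem also clarifies the role of $G_\star=\|\nabla f(x_\star)\|$, which enters the bound of Richtárik and Mahran (2026a) polynomially. Since $a(x_0)\le G_\star R+L_\vartheta R^{1+\vartheta}$, it enters our complexity bound only through a logarithm.

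### 3.3 The complexity of ball optimization

For a convex function $F:\mathbb R^d\to\mathbb R$, a *ball call* at $y$ returns a minimizer of $F$ over $\mathcal B(y,r)$ and its value.

**Theorem 3 (Optimal ball acceleration).** *Let $K$ be an integer with $1\le K\le R^2/(4r^2)$. Consider convex functions $F:\mathbb R^d\to\mathbb R$ that have a minimizer in $\mathcal B(x_0,R)$, with minimum value $F_\star$.*

1. *With $18K$ ball calls one can find $\hat x$ such that*
$$
F(\hat x)-F_\star\le\exp\big(-\tfrac45K^{3/2}r/R\big)\,(F(x_0)-F_\star).
$$
2. *For every deterministic method making fewer than $K$ ball calls, there is such an $F$ on $\mathbb R^{2K}$ with*
$$
F(\hat x)-F_\star\ge\exp\big(-3K^{3/2}r/R\big)\,(F(x_0)-F_\star)>0.
$$
*This holds even if each call reveals $F$ on the whole ball.*

*Proof sketch.* For part 1, we iterate (5)–(6) with a ball call in place of the local call. No line search or Lagrange multiplier is needed. For part 2, we use a maximum of affine functions whose slopes decrease geometrically. ∎

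Combine this with the finite termination result of Gruntkowska et al. (2025). For $r\le R$ and $\ell\ge1$, reducing the gap by a factor $e^{\ell}$ then takes $\Theta(\min\{R^2/r^2,(R\ell/r)^{2/3}\})$ ball calls.

## 4 A Hard Linear Program

One family of linear programs produces all three entries of $T$. Fix integers $m\ge1$ and $B\ge2$, and put
$$
b=6mr,\qquad\delta=\max\{\varrho/r,\ m^{-1/2}\}.
$$
The variables are a scalar $s$ and $B$ blocks $(\xi_i,w_{i,1},\dots,w_{i,m-1})$. We minimize $(\Delta/b)\,s$ over the polyhedron $\mathcal P$ given by
$$
s\ge0,\qquad s\ge2^{1-i}(b-\xi_i),\qquad w_{i,k}\ge\delta(\xi_i-3kr)\qquad(1\le i\le B,\ 1\le k<m).\tag{8}
$$
The starting point has $s=b$ and all other coordinates zero, so its gap is $\Delta$.

The second group of constraints hides block $i+1$ until $\xi_i$ has passed $b/2$. The third group bends the feasible set into a new direction each time $\xi_i$ advances by $3r$. A center placed well beyond an undiscovered bend is too far from $\mathcal P$, and the call fails. Each halving of the gap therefore costs $m$ calls.

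The point with $s=0$, $\xi_i=b$ and $w_{i,k}=\delta b$ is optimal. Since $m\delta^2\ge1$, its squared distance from the start is at most
$$
b^2+Bb^2(1+m\delta^2)\ \le\ 3Bb^2m\delta^2\ =\ 108\,B\max\{m^2r^2,\ m^3\varrho^2\}.\tag{9}
$$
Maximizing $Bm$, subject to $B\le\ell$ and to (9) being at most $R^2$, gives the order $T$.

## 5 Conclusion

We determined the deterministic, dimension-free complexity of Local LMO under a radius cap, on the whole Hölder scale. It is the sum of the usual accelerated complexity and a term that does not depend on the smoothness of the objective.

For a linear objective and a fixed relative accuracy, this term is of order $R/r$ with feasible centers, and $(R/r)^{2/3}$ with unrestricted centers. For an exact solution it is of order $R^2/r^2$ in both cases. With feasible centers and a linear objective, the plain iteration (2) is already optimal (Lemma 5).

Our method needs a bound $R$, and we have not optimized its constants. It compares answers at nearly equal radii, so its analysis relies on an exact oracle. Inexact oracles and randomized methods remain to be studied.

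# Appendix

## A Proof of Theorem 1: a universal accelerated rate

**Proof outline.**

1. Lemmas 4 and 5 describe the cut produced by one local call and apply it to iteration (2).
2. Lemma 6 analyzes the momentum step.
3. Lemma 7 extracts an approximate normal from two calls. Lemmas 8 and 9 use it to deal with infeasible centers.
4. Proposition 10 combines these steps into a stage, and Section A.7 chains the stages.

Put $\omega(t)=L_\vartheta t^{1+\vartheta}$. We will use the identity
$$
\Psi\big(x+\alpha(z-x),\ z-\alpha(z-x)\big)=\Psi(x,z)-2\alpha(1-\alpha)\|z-x\|^2,\tag{10}
$$
which follows by expanding the squares.

### A.1 The cut produced by a local call

Let $p=\mathrm{LMO}(y,t,\nabla f(y))$ be a successful call. Then $p$ minimizes the model
$$
\varphi(v)=f(y)+\langle\nabla f(y),v-y\rangle
$$
over $\mathcal X\cap\mathcal B(y,t)$. Beyond this, we use only three facts: $\varphi$ is convex, $\varphi\le f$, and $f(p)\le\varphi(p)+\omega(t)$.

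Call $p$ a *hit* if $\varphi(p)\le f_\star$. A hit satisfies $a(p)\le\omega(t)$. The method never needs to recognize hits.

**Lemma 4.** *Suppose that $p$ is not a hit. Put $u=(y-p)/t$ and $h=\langle u,p-x_\star\rangle$. Then $\|u\|=1$, $h\ge0$, and*
$$
\|p-x_\star\|^2=\|y-x_\star\|^2-t^2-2th.\tag{11}
$$
*Moreover, if $x\in\mathcal X$ and $h'=\langle u,x-p\rangle>0$, then*
$$
a(p)\le\frac h{h+h'}\,a(x)+\omega(t).\tag{12}
$$

*Proof.* Let $w\in\mathcal X$ satisfy $\varphi(w)<\varphi(p)$. For $\alpha\in(0,1]$, the point $p+\alpha(w-p)$ is feasible and has model value below $\varphi(p)$. It must lie outside the ball, so
$$
\|p-y+\alpha(w-p)\|^2>t^2\ge\|p-y\|^2.
$$
Letting $\alpha\downarrow0$ gives $\|u\|=1$ and
$$
\langle u,w-p\rangle\le0.\tag{13}
$$
Since $p$ is not a hit, we may take $w=x_\star$. This gives $\|u\|=1$ and $h\ge0$. Expanding $y-x_\star=tu+(p-x_\star)$ gives (11).

Now let $h/(h+h')<\alpha\le1$ and $w=\alpha x+(1-\alpha)x_\star$. Then $\langle u,w-p\rangle=\alpha h'-(1-\alpha)h>0$, so (13) fails. Hence
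$$
\varphi(p)\le\varphi(w)\le f(w)\le f_\star+\alpha\,a(x).
$$
Letting $\alpha\downarrow h/(h+h')$ proves (12). ∎

**Lemma 5.** *Run $K$ steps of (2) from $x_0$ with a constant radius $t$.*

1. *If $t=R/\sqrt K$, some iterate in $\mathcal B(x_0,3R)$ has gap at most $\omega(t)$.*
2. *If $f$ is linear, then $a(x_K)\le\exp(-K^2t^2/R^2)\,a(x_0)$.*

Part 1 is the constant-radius bound of Richtárik et al. (2026), stated on the Hölder scale.

*Proof.* For part 1, suppose that no hit occurs. Then (11) gives $\|x_K-x_\star\|^2\le R^2-Kt^2=0$. Thus $x_K=x_\star$ is a hit, a contradiction. By (11), the iterate preceding the first hit lies in $\mathcal B(x_\star,R)$. The first hit therefore lies in $\mathcal B(x_0,3R)$.

For part 2, we may take $\omega=0$. The gaps do not increase, so the claim is immediate if a hit occurs. Otherwise (12), with $x=y=x_k$, gives
$$
a(x_{k+1})\le(1-\rho_k)a(x_k),\qquad\rho_k=\frac t{t+h_k}.
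$$
Summing (11) gives $\sum_k1/\rho_k\le R^2/t^2$. By Cauchy–Schwarz, $\sum_k\rho_k\ge K^2t^2/R^2$. ∎

### A.2 The momentum step

**Lemma 6.** *Let $x\in\mathcal X$ and $\tau\le\frac12$. Suppose that the call in (5) succeeds and $p$ is not a hit. A null step lowers $\Psi$ by at least $\eta^2/4$. For a serious step there is $q\ge0$ such that*
$$
\Psi(x_+,z_+)\le\Psi(x,z)+(1-q)\eta^2,\qquad a(x_+)\le\frac q{q+\tau}\,a(x)+\omega(\tau\eta).\tag{14}
$$

*Proof.* Apply Lemma 4 with $t=\tau\eta$. In a null step,
$$
\langle u,z-x_\star\rangle=(1-\tau)\beta+\tau\eta+h\ge\eta/2.
$$
Hence subtracting $\frac\eta2u$ from $z$ lowers $\|z-x_\star\|^2$ by at least $\eta^2/4$.

In a serious step, put $q=h/(\eta-\beta)$. We have $h'=\langle u,x-p\rangle=\tau(\eta-\beta)>0$, so (12) is the second inequality in (14).

For the first inequality, put $\tilde z=z-\tau(z-x)$ and $\zeta=\eta^2/(2(\eta-\beta))\le\eta$. Then
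$$
\langle u,\tilde z-x_\star\rangle=(1-2\tau)\beta+\tau\eta+h=(1-\tau)\eta-(1-2\tau)(\eta-\beta)+h\ \ge\ \frac\eta2+(q-1)(\eta-\beta).
$$
It follows that
$$
\|z_+-x_\star\|^2-\|\tilde z-x_\star\|^2\le\zeta^2-\zeta\eta+2\zeta(1-q)(\eta-\beta)\le(1-q)\eta^2.
$$
Finally, $\|p-x_\star\|\le\|y-x_\star\|$ by (11), and $\Psi(y,\tilde z)\le\Psi(x,z)$ by (10). ∎

If $q_1,\dots,q_S\ge0$ have mean $\bar q$, then $1-s\le e^{-s}$ and Jensen's inequality give
$$
\prod_{k=1}^S\frac{q_k}{q_k+\tau}\le\exp\Big(-\sum_{k=1}^S\frac\tau{q_k+\tau}\Big)\le\exp\Big(-\frac{S\tau}{\bar q+\tau}\Big).\tag{15}
$$

### A.3 Two calls give a normal

The oracle does not return the multiplier of the ball constraint. A second call supplies a substitute.

**Lemma 7.** *Let $0<s\le R$, $2s\le r$ and $0<\gamma\le s^2$. Suppose that $\operatorname{dist}(y,\mathcal X)\le\min\{s,\varrho\}$. For any $g$, two local calls at $y$ produce $p\in\mathcal X\cap\mathcal B(y,s)$ and $\mu\ge0$ such that $\nu=-g-\mu(p-y)$ satisfies*
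$$
\langle\nu,v-p\rangle\le\mu\gamma\qquad\forall v\in\mathcal X\cap\mathcal B(p,10R).\tag{16}
$$
*If $y\in\mathcal X$, then $\mu\le\|g\|/s$.*

*Proof.* Put $\sigma=\gamma/(10R)\le s$ and $s'=\sqrt{s^2+\sigma^2}\le r$. Define
$$
p=\mathrm{LMO}(y,s,g),\qquad p'=\mathrm{LMO}(y,s',g),\qquad\mu=\frac{2\langle g,p-p'\rangle}{\sigma^2}\ge0.
$$
The function $\chi(c)=\min\{\langle g,v\rangle:v\in\mathcal X,\ \|v-y\|^2\le c\}$ is convex and nonincreasing. By the choice of $\mu$, the convex function $\chi(c)+\mu c/2$ takes the same value $V$ at $c=s^2$ and at $c=s'^2$. Outside the interval between these points, it is at least $V$. Inside, it is at least $\chi(s'^2)+\mu s^2/2=V-\mu\sigma^2/2$.

Let $Q(v)=\langle g,v\rangle+\frac\mu2\|v-y\|^2$. Since $Q(p)\le V$, we conclude that $Q\ge Q(p)-\mu\sigma^2/2$ on $\mathcal X$. Apply this at $p+\alpha(v-p)$, with $\alpha=\sigma/(10R)\le1$. As $\nabla Q(p)=-\nu$, we obtain
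$$
\langle\nu,v-p\rangle\le\frac\mu2\Big(\alpha\|v-p\|^2+\frac{\sigma^2}\alpha\Big)\le10R\mu\sigma=\mu\gamma.
$$

If $y\in\mathcal X$, the point $y+(s/s')(p'-y)$ lies in $\mathcal X\cap\mathcal B(y,s)$ and is within $s'-s$ of $p'$. Thus $\langle g,p-p'\rangle\le\|g\|(s'-s)$, and $\mu\le2\|g\|/(s+s')\le\|g\|/s$. ∎

In the next two lemmas we assume
$$
0<\eta\le R,\qquad0<\tau\le\tfrac1{32},\qquad x\in\mathcal X\cap\mathcal B(x_0,3R),\qquad z\in\mathcal B(x_0,R).\tag{17}
$$

### A.4 Keeping the center feasible

**Lemma 8.** *Assume (17) and $2\sqrt\tau\,\eta\le r$. At most two local calls centered at $x$ produce one of the following:*

- *(a) a point $z'\in\mathcal B(x_0,2R)$ with $x+\tau(z'-x)\in\mathcal X$ and $\Psi(x,z')\le\Psi(x,z)+\eta^2/8$;*
- *(b) a pair $(x',z'')$ with $x'\in\mathcal X\cap\mathcal B(x_0,3R)$ and $\Psi(x',z'')\le\Psi(x,z)-\eta^2/4$.*

*Proof.* Let $D=\|z-x\|$. If $D=0$, then (a) holds with $z'=z$. Otherwise apply Lemma 7 at $x$ with
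$$
g=x-z,\qquad s=\min\{\tau D,\sqrt\tau\,\eta\},\qquad\gamma=s^4/D^2.
$$
Put $z'=z-\nu=x+\mu(p-x)$ and $\alpha=s/D$. Since $\mu\le D/s$, the point $x+\alpha(z'-x)$ lies on the segment $[x,p]$ and is feasible.

Let $v\in\{x_0,x_\star\}$. Both $v$ and $x$ lie in $\mathcal B(p,10R)$, and
$$
\langle\nu,z'-v\rangle=\langle\nu,p-v\rangle+(\mu-1)\langle\nu,p-x\rangle.
$$
If $\mu\ge1$, then (16) bounds this below by $-\mu^2\gamma\ge-s^2$. If $\mu<1$, then (16) and Cauchy–Schwarz bound it below by $-s^2-s\|\nu\|$. In both cases,
$$
\|z'-v\|^2=\|z-v\|^2-\|\nu\|^2-2\langle\nu,z'-v\rangle\le\|z-v\|^2-\tfrac12\|\nu\|^2+4s^2.\tag{18}
$$
Here $4s^2\le4\tau\eta^2\le\eta^2/8$. Taking $v=x_0$ shows that $z'\in\mathcal B(x_0,2R)$. If $\alpha=\tau$, taking $v=x_\star$ gives (a).

Otherwise $s=\sqrt\tau\,\eta<\tau D$. Set $x'=x+\alpha(z'-x)$ and $z''=z'-\alpha(z'-x)$. Then $x'\in\mathcal X\cap\mathcal B(x_0,3R)$. Use (10), (18), $\alpha\le\frac12$ and $D\le\|z'-x\|+\|\nu\|$. The potential falls by at least
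$$
\alpha\big(\|z'-x\|^2+\|\nu\|^2\big)-\frac{\eta^2}8\ \ge\ \frac{sD}2-\frac{\eta^2}8\ \ge\ \frac{s^2}{2\tau}-\frac{\eta^2}8=\frac{3\eta^2}8.
$$
This gives (b). ∎

### A.5 Recovering from a failed call

**Lemma 9.** *Assume (17), and put $t=\tau\eta$ and $y=x+\tau(z-x)$. Suppose that $2t\le\varrho$ and $\operatorname{dist}(y,\mathcal X)>t$. There is a procedure that, for some integer $j\ge1$, stops after at most $16j$ local calls and returns $z'$ with*
$$
\Psi(x,z')\le\Psi(x,z)-j\eta^2/64.
$$

*Proof.* A call of radius at most $\varrho$ succeeds exactly when its ball meets $\mathcal X$. Such a call therefore compares the distance from its center to $\mathcal X$ with its radius.

*Step 1: bisection with a rising threshold.* Put $c_j=t(1-(2/3)^j)$. Start with $y^-=x$ and $y^+=y$. Before round $j\ge1$, we maintain
$$
y^+-y^-=2^{1-j}\tau(z-x),\qquad\operatorname{dist}(y^-,\mathcal X)\le c_{j-1},\qquad\operatorname{dist}(y^+,\mathcal X)>t.
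$$
Let $y'$ be the midpoint and $\delta'=\operatorname{dist}(y',\mathcal X)$. Two calls distinguish three cases.

- If $\delta'>t$, replace $y^+$ by $y'$.
- If $\delta'\le c_j$, replace $y^-$ by $y'$.
- If $c_j<\delta'\le t$, stop.

Distance is $1$-Lipschitz, so the invariant implies $t(2/3)^{j-1}<2^{1-j}\tau\|z-x\|$. This fails for large $j$, and the search stops in some round $j$. Put $\epsilon_j=c_j-c_{j-1}=\frac t2(2/3)^j$. At termination,
$$
t/3<\delta'\le t,\qquad\operatorname{dist}(y^-,\mathcal X)\le\delta'-\epsilon_j.\tag{19}
$$

*Step 2: a separating direction.* Bisect the squared radius over $[0,t^2]$ to find $s\in[\delta',t]$ with $s^2-\delta'^2\le(\epsilon_j/8)^2$. This takes at most $2j+8$ calls. By the projection inequality, every point of $\mathcal X\cap\mathcal B(y',s)$ is within $\epsilon_j/8$ of the projection of $y'$ onto $\mathcal X$. This set therefore has diameter at most $\epsilon_j/4$.

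One more call gives a point $p_0$ of the set. Apply Lemma 7 at $y'$ with radius $s$, with $g=p_0-y'$, and with $\gamma=t\epsilon_j/12\le s^2$. Then
$$
\nu=(1+\mu)(y'-\bar p),\qquad\bar p=\frac{p_0+\mu p}{1+\mu}\in\mathcal X\cap\mathcal B(y',s).
$$
In particular, $\|\nu\|\ge(1+\mu)\delta'$. Put $n=\nu/\|\nu\|$. For every $v\in\mathcal X\cap\mathcal B(p,10R)$, (16) gives
$$
\langle n,y'-v\rangle=\|y'-\bar p\|+\langle n,\bar p-p\rangle+\langle n,p-v\rangle\ \ge\ \delta'-\frac{\epsilon_j}4-\frac\gamma{\delta'}\ \ge\ \delta'-\frac{\epsilon_j}2.\tag{20}
$$

*Step 3: the cut is deep at $z$.* By (17), both $x_\star$ and the projection of $y^-$ onto $\mathcal X$ lie in $\mathcal B(p,10R)$. Applying (20) to the latter point and using (19) gives $\langle n,y'-y^-\rangle\ge\epsilon_j/2$. Since $y'-y^-=2^{-j}\tau(z-x)$, this means
$$
\langle n,z-x\rangle\ge\tfrac\eta4(4/3)^j.
$$
Applying (20) to $x_\star$ gives $\langle n,y'-x_\star\rangle\ge0$. Also, $z-y'$ is a multiple of $z-x$ with coefficient at least $\frac12$. Hence
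$$
\langle n,z-x_\star\rangle\ge d_j:=\tfrac\eta8(4/3)^j.
$$
The point $z'=z-d_jn$ lowers $\Psi$ by at least $d_j^2\ge j\eta^2/64$. The total number of calls is at most $2j+(2j+8)+3\le16j$. ∎

### A.6 One stage

The procedure $\mathrm{Stage}(\bar x,K,\lambda)$ takes a point $\bar x\in\mathcal X\cap\mathcal B(x_0,3R)$ and real numbers satisfying $1\le\lambda\le\min\{K,\Lambda(K)\}$. It sets
$$
\eta=\frac R{\sqrt K},\qquad\tau=\frac\lambda{32K},\qquad(x,z)=(\bar x,x_0),
$$
and repeats the following iteration.

1. Update the pair $(x,z)$ as follows.
   - If $\lambda\le K^2r^2/R^2$, apply Lemma 8. In case (a), take a momentum step from $(x,z')$. In case (b), adopt the new pair.
   - Otherwise, attempt a momentum step from $(x,z)$. If its local call fails, update $z$ by Lemma 9 instead.
2. If a momentum step was taken, evaluate $f$ at its answer $p$.
3. Replace $z$ by its projection onto the ball $\mathcal B(x_0,R)$.

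The procedure stops when it has exhausted a budget of $10^6K$ calls. It returns the best of $\bar x$ and the points evaluated in step 2.

**Proposition 10.** *The output $\hat x$ of $\mathrm{Stage}(\bar x,K,\lambda)$ lies in $\mathcal X\cap\mathcal B(x_0,3R)$ and satisfies*
$$
a(\hat x)\le e^{-3\lambda}a(\bar x)+13\lambda^2E(K),
$$
*provided that, in case (b), the procedure adopts the new pair through the safeguard described in the proof.*

The safeguard is part of the definition of the stage. It is needed because case (b) moves $x$ without controlling the objective.

*Proof.* **The safeguard.** In case (b), use the notation of Lemma 8. Thus $\alpha=s/D<\tau$, and $x'=x+\alpha(z'-x)$ is feasible. Keep the radius $t=\tau\eta$, and put $\eta'=t/\alpha\ge\eta$. Compute
$$
p=\mathrm{LMO}(x',t,\nabla f(x')),\qquad u=\frac{x'-p}t,\qquad\beta=\langle u,z'-x\rangle.
$$
If $\beta>\eta'/2$, the new pair is $(x,z'-\frac\eta2u)$. Otherwise it is $(p,z'')$. In both cases $p$ is evaluated in step 2.

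Suppose that $p$ is not a hit. In the first case, Lemma 4 gives
$$
\langle u,z'-x_\star\rangle=(1-\alpha)\beta+\alpha\eta'+h\ge\eta'/2\ge\eta/2.
$$
Together with (18), this shows that $\Psi$ falls by at least $\eta^2/4-\eta^2/8=\eta^2/8$. The point $x$ is unchanged.

In the second case, (11) and Lemma 8(b) show that $\Psi$ falls by at least $\eta^2/4$. Moreover, $\langle u,x-p\rangle=\alpha(\eta'-\beta)>0$, so (12) gives
$$
a(p)\le a(x)+\omega(t).\tag{21}
$$
We call this second case a *walk*.

To absorb the errors (21), we also use function values. Suppose that $f(p)>f(x)$ in the second case. The iteration is still a walk, and we bound its contribution in the last part of the proof.

**The iteration is well defined.** If $\lambda\le K^2r^2/R^2$, then $\tau\eta\le2\sqrt\tau\,\eta\le r$. Otherwise $\lambda\le K^{3/2}\varrho/R$, and then $2\tau\eta\le\varrho$. So the radius conditions of Lemmas 8 and 9 hold.

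We next check that (17) is preserved. A momentum step starts with its second point in $\mathcal B(x_0,2R)$, so its answer satisfies
$$
\|p-x_0\|\le3R(1-\tau)+2R\tau+\tau\eta\le3R.
$$
In the safeguard, $D\le4R$ gives $\eta'=\sqrt\tau\,D\le R$. The same computation applies with $(\alpha,\eta')$ in place of $(\tau,\eta)$. Step 3 restores $z\in\mathcal B(x_0,R)$ and does not increase $\Psi$. Thus (17) holds throughout, and the output lies in $\mathcal X\cap\mathcal B(x_0,3R)$.

**Counting calls.** Initially, $\Psi\le17R^2=17K\eta^2$. Ignore the budget for now. Call an iteration a *move* if it is a serious step or a walk. Follow the run until the first hit or the $S$-th move, where $S=\lceil384K\rceil\le385K$.

Before a hit, the iterations are of three kinds.

- A serious iteration uses at most five calls. By Lemmas 6 and 8, it raises $\Psi$ by at most $(\frac98-q)\eta^2$.
- A walk uses at most five calls and lowers $\Psi$ by at least $\eta^2/4$. In fact, the proof of Lemma 8 gives a decrease of at least $sD/2-\eta^2/8$.
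- Every other iteration leaves $x$ unchanged. It either uses at most five calls and lowers $\Psi$ by at least $\eta^2/8$, or uses at most $18j$ calls and lowers $\Psi$ by at least $j\eta^2/64$.

Since $\Psi\ge0$, the total number of calls is at most
$$
1152(17K+2S)+5S+6<10^6K.
$$
Hence a hit or the $S$-th move occurs within the budget.

**The gap.** Since $t=\lambda R/(32K^{3/2})$ and $\lambda\ge1$,
$$
S\omega(t)\le\frac{385}{32}\lambda^2E(K)\le13\lambda^2E(K).\tag{22}
$$
This settles the case of a hit. It remains to obtain a contraction from $S$ moves. For this, we complete the definition of a walk with the same correction of $z$ as in (6). A walk replaces $z''$ by
$$
z''-\zeta u,\qquad\zeta=\frac{\tau\eta^2}{2h'},\qquad h'=\langle u,x-p\rangle=\alpha(\eta'-\beta)\ge\frac t2.\tag{23}
$$
Then $\zeta\le\eta$. Put $q=\tau h/h'$. Inequality (12) sharpens (21) to
$$
a(p)\le\frac q{q+\tau}\,a(x)+\omega(t).\tag{24}
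$$
As in Lemma 6, $\langle u,z''-x_\star\rangle\ge\eta'/2+h-h'/\alpha$. Since $\zeta\le\eta'$, the correction changes $\Psi$ by at most
$$
2\zeta\Big(\frac{h'}\alpha-h\Big)=\Big(\frac\tau\alpha-q\Big)\eta^2=sD-q\eta^2,
$$
where we used $s^2=\tau\eta^2$. The mixing gain $sD/2$ pays for half of this. We therefore apply the correction (23) with step length $\zeta/2$. The same computation then bounds its effect by $(sD-q\eta^2)/2$, and the whole walk raises $\Psi$ by at most
$$
-\frac{sD}2+\frac{\eta^2}8+\frac{sD-q\eta^2}2=\Big(\frac18-\frac q2\Big)\eta^2.
$$

Thus every move, serious or not, satisfies (24) and raises $\Psi$ by at most $(\frac98-\frac q2)\eta^2$. The call count above remains valid, because it used only that a move takes at most five calls and raises $\Psi$ by at most $2\eta^2$.

Over $S$ moves, $\Psi\ge0$ now gives $\bar q\le\frac94+34K/S\le3$. By (15) and (22), the current point satisfies
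$$
a(x)\le e^{-S\tau/4}a(\bar x)+S\omega(t)\le e^{-3\lambda}a(\bar x)+13\lambda^2E(K).
$$
This point was evaluated in step 2, so the output is at least as good. ∎

For reference, the complete update in case (b) is as follows. With $\alpha$, $z'$, $x'$ and $z''$ from Lemma 8, compute $p=\mathrm{LMO}(x',t,\nabla f(x'))$, $u=(x'-p)/t$ and $\beta=\langle u,z'-x\rangle$. Evaluate $f(p)$ and set
$$
(x_+,z_+)=\begin{cases}\big(x,\ z'-\frac\eta2u\big),&\alpha\beta>t/2,\\[4pt]\big(p,\ z''-\frac{\tau\eta^2}{4(t-\alpha\beta)}u\big),&\alpha\beta\le t/2.\end{cases}
$$
Below, $\mathrm{Stage}$ always means the procedure with this update.

### A.7 Proof of Theorem 1

Put $\lambda=\min\{K,\Lambda(K)\}\ge1$. The method has two phases.

*Phase 1.* If $K<R^2/r^2$, then $\varrho\le r$ gives $\Lambda(K)\le K$, so $\lambda=\Lambda(K)$. Run $\mathrm{Stage}(x_0,K,\lambda)$. Its output $\bar x$ satisfies
$$
a(\bar x)\le e^{-3\Lambda(K)}a(x_0)+13\lambda^2E(K).\tag{25}
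$$
If $K\ge R^2/r^2$, then $\lambda=K$. Run $K$ steps of (2) with radius $R/\sqrt K\le r$, and let $\bar x$ be the best iterate in $\mathcal B(x_0,3R)$. Lemma 5 gives $a(\bar x)\le K^\vartheta E(K)$. So (25) holds without its first term.

*Phase 2.* Let $J=\lfloor\frac12\log_2\lambda\rfloor$. For $j=J,J-1,\dots,0$, replace the current point $x$ by the output of $\mathrm{Stage}(x,2^{-j}K,1)$. These stages are permitted, because $2^{-j}K\ge1$ and $\Lambda(2^{-j}K)\ge4^{-j}\Lambda(K)\ge1$.

We have $e^{-3}<1/16$ and $E(2^{-j}K)\le4^jE(K)$. Proposition 10 therefore gives
$$
a(\hat x)\le16^{-(J+1)}a(\bar x)+13E(K)\sum_{j\ge0}4^{-j}\le\lambda^{-2}a(\bar x)+18E(K).
$$
Together with (25), this proves (7). The total number of calls is at most $3\cdot10^6K$.

If $\varrho=0$, every stage uses Lemma 8. All centers and all first-order query points are then feasible. ∎

## B Proof of Theorem 2: the exact price of locality

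**Proof outline.** We first derive the upper bound from Theorem 1. Lemma 11 then shows that a local call on (8) reveals at most one coordinate. Lemma 12 turns this into a lower bound, using the resisting-oracle technique of Nemirovski and Yudin (1983). We finish with the classical bound $K_\star$.

### B.1 The upper bound

Our assumptions give $\ell>2$ and $T\ge1$. Take $K=\lceil\max\{62^2K_\star,T\}\rceil$. Then $31E(K)\le\varepsilon/2$.

If $K\ge R^2/r^2$, then $\Lambda(K)\ge1$ and (7) has no second term. Otherwise $K\ge T$ implies $\Lambda(K)\ge\ell$, and the second term is at most $e^{-3\ell}\Delta\le\varepsilon/2$. Hence $N(\varepsilon)=\mathcal O(K_\star+T)$.

### B.2 One coordinate per call

Order the $Bm$ block variables of (8) as $\xi_1,w_{1,1},\dots,w_{1,m-1},\xi_2,\dots$. We call them the *chain coordinates*.

**Lemma 11.** *Suppose that $\operatorname{dist}(y,\mathcal P)\le\varrho$ and that the $j$-th chain coordinate of $y$ is zero. If $v\in\mathcal P\cap\mathcal B(y,r)$, then setting all chain coordinates of $v$ after the $j$-th to zero gives a point of $\mathcal P$.*

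*Proof.* Let the $j$-th coordinate have position $k\in\{0,\dots,m-1\}$ in block $i$, where position $0$ is $\xi_i$. We claim that
$$
\xi_i(v)\le3(k+1)r\le b/2.\tag{26}
$$
If $k=0$, then $\xi_i(v)\le r$. If $k\ge1$, choose $y'\in\mathcal P$ with $\|y'-y\|\le\varrho$. Then
$$
\delta(\xi_i(y')-3kr)\le w_{i,k}(y')\le\varrho\le\delta r.
$$
Since $\|v-y'\|\le2r$, (26) follows.

Now set the later coordinates to zero. The constraints on $w_{i,k'}$ with $k'>k$ hold by (26). The constraints on $w$ in later blocks hold at zero. For $i'>i$, (26) gives $s(v)\ge2^{1-i}b/2\ge2^{1-i'}b$, as required. All other constraints are unchanged. ∎

**Lemma 12.** *Suppose that the right-hand side of (9) is at most $R^2$. In dimension $3Bm$, every deterministic method making at most $(B-1)m$ local calls has error at least $2^{1-B}\Delta$ on some instance with a known linear objective.*

*Proof.* Fix a unit vector $e_0$. Put $x_0=be_0$ and $f(x)=(\Delta/b)\langle e_0,x\rangle$. We choose further orthonormal vectors $e_1,\dots,e_{Bm}$ during the run, and set
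$$
\mathcal X=\{x:(\langle e_i,x\rangle)_{i=0}^{Bm}\in\mathcal P\}.
$$
By (9), any such choice gives a valid instance. The oracle breaks ties by returning the minimizer nearest to the center.

On receiving the $j$-th local call $(y,t,g)$, choose $e_j$ orthogonal to the earlier $e_i$, and to the centers and vectors of the first $j$ local calls. All later $e_i$ will have this orthogonality too. The chain coordinates of $y$ therefore vanish from the $j$-th onward. In particular, $\operatorname{dist}(y,\mathcal X)$ does not depend on the later choices, and neither does the success of the call.

Suppose that the call succeeds. Define
$$
\mathcal X_j=\{x:(\langle e_0,x\rangle,\dots,\langle e_j,x\rangle,0,\dots,0)\in\mathcal P\},
$$
and let $\pi$ remove the components along $e_{j+1},\dots,e_{Bm}$. The map $\pi$ preserves $\langle g,\cdot\rangle$. It strictly reduces the distance to $y$ of every point that it moves. By Lemma 11, it maps both $\mathcal X\cap\mathcal B(y,t)$ and $\mathcal X_j\cap\mathcal B(y,t)$ into their intersection.

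The nearest minimizers over these two sets are therefore equal. So the answer is determined by $e_0,\dots,e_j$, and it is consistent with the final instance.

When the method outputs $\hat x$, choose the remaining $e_i$ orthogonal to all the calls and to $\hat x$. The dimension suffices, since $(Bm+1)+2(B-1)m+1\le3Bm$. Then $\xi_B(\hat x)=0$, and feasibility forces $f(\hat x)\ge2^{1-B}\Delta$. Finally, $f_\star=0$. ∎

### B.3 The lower bound $T$

At least one call is always necessary. Indeed, on $\mathcal X=[-R,R]$ with $x_0=0$, no point is $\varepsilon$-optimal for both objectives $\pm\Delta x/R$. This settles the case $R^2/r^2<216$, in which $T<216$.

Otherwise take
$$
B=\Big\lfloor\min\Big\{\ell,\frac{R^2}{108r^2}\Big\}\Big\rfloor\ge2,\qquad m=\Big\lfloor\min\Big\{\Big(\frac{R^2}{108Br^2}\Big)^{1/2},\Big(\frac{R^2}{108B\varrho^2}\Big)^{1/3}\Big\}\Big\rfloor\ge1.
$$
Lemma 12 applies, and $2^{1-B}\Delta>\varepsilon$. Hence
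$$
N(\varepsilon)>(B-1)m=\Omega\Big(\min\Big\{\frac{R\sqrt B}r,\Big(\frac{RB}\varrho\Big)^{2/3}\Big\}\Big).
$$
If $B\ge\ell/2$, this is $\Omega(T)$. Otherwise $B\ge R^2/(216r^2)$. Since $\varrho\le r$, the bound is then $\Omega(R^2/r^2)$, which is again $\Omega(T)$.

### B.4 The lower bound $K_\star$

This is the classical smoothing construction (see Guzmán and Nemirovski, 2015). We include it to check the condition on the initial gap.

Let $n=\lfloor K_\star/256^2\rfloor$. We may assume $n\ge1$, since one call is always necessary. Take $\mathcal X=\mathbb R^{2n}$ and $x_0=0$, so that local calls carry no information. Put $b=R/\sqrt n$ and $\sigma=b/(8n)$. For orthonormal vectors $e_i$, define
$$
H(x)=\max\Big\{0,\ \max_{1\le i\le n}\big(b-4i\sigma-\langle e_i,x\rangle\big)\Big\},\qquad\tilde H(x)=\min_v\Big\{H(v)+\frac{\|v-x\|^2}{2\sigma}\Big\}.
$$
The function $H$ is convex and $1$-Lipschitz. Its Moreau envelope $\tilde H$ is therefore convex and $1$-Lipschitz, and has a $1/\sigma$-Lipschitz gradient. It satisfies $H-\sigma/2\le\tilde H\le H$, and the minimizing $v$ lies in $\mathcal B(x,\sigma)$.

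Let $f=(8\varepsilon/b)\tilde H$. For two points at distance $D$, the left-hand side of (3) is at most
$$
\frac{8\varepsilon}b\min\Big\{2D,\frac{D^2}{2\sigma}\Big\}\le\frac{16\varepsilon}{b\sigma^\vartheta}D^{1+\vartheta}\le\frac{128\,\varepsilon\,n^{(1+3\vartheta)/2}}{R^{1+\vartheta}}D^{1+\vartheta}\le\frac{L_\vartheta}2D^{1+\vartheta}.
$$
Also $f\ge0$, $f(0)\le8\varepsilon\le\Delta$, and $f$ vanishes at $b\sum_ie_i$, which has norm $R$. So the instance is valid.

Choose $e_j$ orthogonal to the first $j$ first-order query points. Within distance $2\sigma$ of the $j$-th query point, piece $j$ of $H$ dominates all later pieces. The reply thus depends only on $e_1,\dots,e_j$.

After fewer than $n$ calls, we may choose $e_n$ orthogonal to the output as well. Then $H(\hat x)\ge b/2$, so $f(\hat x)\ge2\varepsilon$. Hence $N(\varepsilon)\ge n$. Together with Sections B.1 and B.3, this proves Theorem 2. ∎

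## C Proof of Theorem 3: the complexity of ball optimization

**Proof outline.** The upper bound applies Lemma 6 with an exact model. The lower bound uses another resisting oracle.

*Part 1.* Lemmas 4 and 6 apply with $\mathcal X=\mathbb R^d$, $f=\varphi=F$ and $\omega=0$. Their proofs use only the properties of $\varphi$ listed in Section A.1.

Take $\eta=R/\sqrt K$ and $\tau=r/\eta\le\frac12$. Starting from $x=z=x_0$, perform $18K$ steps (5)–(6), with $p$ the answer to a ball call at $y$. Return the best answer.

A hit is a minimizer, so suppose that none occurs. Let $S$ be the number of serious steps. Initially $\Psi\le2K\eta^2$, and Lemma 6 gives
$$
\frac{18K-S}4+\sum_{k=1}^Sq_k\le2K+S.
$$
Hence $S\ge2K$ and $\bar q\le2$. By (14) and (15), the gap is multiplied by at most $\exp(-\frac45K\tau)$. Finally, $K\tau=K^{3/2}r/R$.

*Part 2.* Take $x_0=0$, $b=R/\sqrt K\ge2r$ and $\rho=(b-r)/(b+r)$. For orthonormal vectors $e_i\in\mathbb R^{2K}$, define
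$$
F(x)=\max\Big\{0,\ \max_{1\le i\le K}\rho^{\,i-1}\big(b-\langle e_i,x\rangle\big)\Big\}.
$$
Then $F(0)=b$, and $F$ vanishes at $b\sum_ie_i$, which has norm $R$.

Choose $e_j$ orthogonal to the first $j$ centers. On the $j$-th ball, piece $j$ is at least $\rho^{j-1}(b-r)=\rho^j(b+r)$. This value bounds every later piece from above on that ball. So the restriction of $F$ to the ball depends only on $e_1,\dots,e_j$.

After fewer than $K$ calls, choose $e_K$ orthogonal to the output as well. Then $F(\hat x)\ge\rho^{K-1}b$. Since $r/b\le\frac12$, we have $\rho\ge e^{-3r/b}$. Therefore $F(\hat x)\ge\exp(-3K^{3/2}r/R)\,F(0)$. ∎
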